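\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title{The Optimal Convergence Rate of Asynchronous Federated Learning with Opportunistic Mobile Relaying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much opportunistic relaying can accelerate non-convex Federated Learning (FL). Each of $N$ mobile clients visits the server at least once every $\Delta$ slots, at staggered times, and meets a random peer with probability $\rho$ per slot. The convergence theorem for FedMobile, due to Bian and Xu, assumes bounded gradients and the presence of a suitable relay whenever one is sought, and it reduces the effective delay from $\Delta$ to $\Delta/2$ at best. We propose FedProbe, which treats the encounters as a random sample of the clients and needs neither assumption. With one client-client exchange per $\Delta$ slots on average, it reduces the delay in the noise-free term to $O(1+\Delta/N^{1/4})$. We also prove a lower bound for all randomized algorithms. Together with a gradient tracking method for very frequent encounters, these results give the minimax training time up to a universal constant, for every $N\ge4$, $\Delta$, $\rho$ and noise level, under arbitrary data heterogeneity. With exact gradients, the optimal effective delay is of order $1+\Delta/\max\{1,(\rho^2\Delta^2N)^{1/4},\rho\Delta\}$.
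\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model on data that stay with the clients \cite{mcmahan}. When the clients are vehicles or hand-held devices, they reach the server only occasionally and at different times. Most of what the server knows about the objective is then out of date, and training slows down as the interval $\Delta$ between visits grows.

Mobile clients also meet one another. Bian and Xu \cite{fedmobile} proposed to use these encounters for relaying. In their algorithm, FedMobile, a client hands its update to a peer that will reach the server sooner, and takes a model from a peer that left the server later. Their main theorem quantifies the benefit through the worst-case staleness, which relaying can halve. It leaves two questions open. First, the theorem assumes that a suitable relay always appears, so the meeting rate $\rho$ does not enter the bound. Second, without a lower bound one cannot tell how much more the encounters could offer.

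We answer both questions. The starting point is that the clients currently near the server may be atypical, whereas the peers they meet form a random sample. The server can therefore learn how the gradient has changed without hearing from most clients. As a rough guide, within $s\ll1/\rho$ slots a given client meets a recent visitor of the server with probability about $\rho s^2/\Delta$, and meets an imminent visitor with about the same probability. Thus about $N(\rho s^2/\Delta)^2$ random clients can receive a query and answer it. This number reaches one at $s=\sqrt{\Delta/\rho}\,N^{-1/4}$, which can be far below both $\Delta$ and $1/\rho$. Our contributions are the following.
\begin{itemize}
\item We design FedProbe, which turns such round trips into gradient estimates on several time scales. An encounter carries at most two vectors and one scalar in each direction. Clients need neither the identities of their peers nor predictions of their own server visits.
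\item We prove a convergence bound that is explicit in $\rho$ and assumes no bound on the gradients or on the heterogeneity (Theorem~\ref{thm:upper}). At $\rho=1/\Delta$, it improves the delay term of the best earlier guarantees known to us by a factor of order $\min\{N^{1/4},\Delta\}$.
\item We prove a matching lower bound for all randomized algorithms, with unlimited messages and memory (Theorem~\ref{thm:lower}).
\item We obtain the minimax training time for all meeting rates and noise levels, with no logarithmic gap (Theorem~\ref{thm:minimax}).
\end{itemize}

Section II discusses earlier work. Section III gives the model and recalls the FedMobile theorem. Section IV describes FedProbe, and Section V states the upper and lower bounds. Section VI treats arbitrary server patterns and frequent encounters, and Section VII concludes. The longer proofs are in the appendices.

\section{Related Work}
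\subsection{Federated Learning}
Avdiukhin and Kasiviswanathan \cite{async} analyzed local SGD under arbitrary communication patterns with bounded gradients. Later methods use stored gradients or control variates to handle heterogeneous data. Examples are MIFA \cite{mifa}, DuDe-ASGD \cite{dude}, Amplified SCAFFOLD \cite{crawshaw} and FedSUM \cite{fedsum}. FedSUM needs only smoothness and bounded variance, and its bound has a term proportional to the maximum delay. Likewise, the noise-free term of Malenia SGD \cite{tyurin} and Ringleader ASGD \cite{ringleader} is proportional to the time of the slowest worker. None of these methods uses client-client communication.

In decentralized optimization, gradient tracking \cite{next} with several gossip rounds per step is optimal up to logarithms on worst-case networks \cite{detag,huangyuan}. Each step costs about one mixing time, which is of order $1/\rho$ here. Semi-decentralized methods such as PISCO \cite{pisco} add rounds in which all clients reach the server together. For our model, the best guarantee we can extract from these two lines of work has effective delay $\min\{\Delta,\widetilde O(1/\rho)\}$. We show that using the two kinds of meetings jointly can be better by a power of $N$.

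Several of our tools are borrowed. Summing sampled gradient differences is the idea of SARAH and SPIDER \cite{sarah,spider}, and a tree arrangement of such differences appears in \cite{arora}. Our hard functions adapt the chains of Carmon et al.\ \cite{carmon} and the Bernoulli masking of Arjevani et al.\ \cite{arjevani}. Dividing a chain among machines goes back to \cite{arjshamir}. The new ingredients are the relayed estimator with its variance bound, its scheduling against the round-trip time, and the count of fast relay routes in the lower bound.

\subsection{Opportunistic Relaying}
Relaying through mobile nodes is a classical way to increase network capacity \cite{gt}. The closest work to ours is FedMobile \cite{fedmobile}, from which we take the model and the idea of relaying in both directions. Mobility has also been analyzed in FL without a server \cite{mdfl}. Our relays perform the pairwise averaging of randomized gossip \cite{boyd}, and we remove the sampling bias by inverse weighting in the manner of Horvitz and Thompson \cite{ht}. In the regime of largest gain, we stop the averaging long before it mixes.

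\section{Model and Preliminaries}
A server and $N\ge4$ clients share an initial point $x^0\in\R^d$ and seek to minimize
\[
f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\E_{\zeta_i}[F_i(x,\zeta_i)].
\]
We are given $\Phi\ge f(x^0)-\inf f$. After $T$ slots the server must output a point $\hat x$ with $\E\|\nabla f(\hat x)\|^2\le\epsilon$.

\textbf{Mobility Model}. Slot $t$ has three stages. First, each client may compute one stochastic gradient. Second, the pairs of a random matching $M_t$ of the clients exchange messages. Third, the clients in a set $\mathcal S^t$ exchange messages with the server. The sets $\mathcal S^t$ are fixed in advance, and every client visits the server in any $\Delta$ consecutive slots. An algorithm is any randomized rule by which each node chooses its queries, messages and output from what it has seen. All nodes know the slot number and the parameters of the model.

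In the \emph{Fixed-Interval} pattern, visit number $l$ occurs in slot $\lceil l\Delta/N\rceil$ and is made by the client $i\equiv l\pmod N$. Any $w$ consecutive slots then contain $\lfloor Nw/\Delta\rfloor$ or $\lceil Nw/\Delta\rceil$ visits, made by cyclically consecutive clients. For $N=\Delta=50$, this is the pattern of the same name in \cite{fedmobile}.

\textbf{Existing Guarantees}. Let $L$ be the smoothness constant and $\sigma^2$ the gradient variance. Theorem 1 of \cite{fedmobile} assumes that $\E\|\nabla F_i\|^2\le G^2$ and that every search interval contains a suitable relay. For a step size $\eta\le1/L$, it bounds the average of $\E\|\nabla f\|^2$ along the iterates by
\begin{equation}\label{eq:old}
\frac{4\Phi}{\eta T}+\frac{2L\eta\sigma^2}{N}+4(3D^2+2C^2)L^2\eta^2G^2,
\end{equation}
where the staleness bounds $C,D$ are at least $\Delta/2$. Put
\[
S=\sigma\sqrt{\frac{L\Phi}{NT}},\qquad A=\frac{L\Phi\Delta}{T}.
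\]
By the AM--GM inequality, \eqref{eq:old} is $\Omega(S+(GA)^{2/3})$ for every $\eta$. Mini-batch SGD that waits for all clients achieves $O(S+A)$. This is at least as good when $A\le G^2$, and otherwise \eqref{eq:old} is no better in order than the trivial bound $G^2$. The rate to beat at $\rho=1/\Delta$ is therefore $S+A$.

\begin{table}[ht]
\centering
\caption{Key Notations}
\begin{tabular}{cl}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$\Delta,\ \rho$&server meeting interval, client meeting rate\\
$\gamma$&$\rho N/(2(N-1))$, the mixing rate per slot\\
$\mu$&$\min\{1,\rho^2\Delta^2/N\}$\\
$V$&$\rho\sigma^2/\epsilon$\\
$\tau(\mu)$&optimal number of slots per descent step, see \eqref{eq:tau}\\
$P$&$I-\one\one^\top/N$\\
$\|v\|_K$&$(\frac1K\sum_{k=0}^{K-1}\E\|v^k\|^2)^{1/2}$ for a random sequence $(v^k)$\\
\bottomrule
\end{tabular}
\end{table}

\section{FedProbe}
The basic operation of FedProbe is a \emph{probe}, which estimates $\nabla f(x)-\nabla f(x')$ through relays. Short probes reach few clients and are used for nearby points. Long probes reach more clients and are used for distant points.

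\subsection{Probing via Relaying}
A probe has five phases of equal length. In each phase, a prescribed set of $m$ slots is \emph{active}, where $m\ge2$ is even. Encounters and gradient computations are used only in active slots, while server visits are used in all slots. Suppose that $\rho>0$ and that at least $n$ distinct clients visit the server in each phase, where $1\le n<N$. Put $\gamma=\rho N/(2(N-1))$ and $\lambda=(1-\gamma)^m$.

\underline{DOWNLOAD}: The first $n$ distinct visitors, with ties broken in a fixed way, receive $(x,x')$ and set $a_i=1$. Call this set $\mathcal D$. All other clients set $a_i=0$.

\underline{SPREAD}: Two clients that meet replace their numbers $a_i$ by the average. If one of them has $(x,x')$, it passes the pair on.

\underline{COMPUTE}: Client $i$ sets
\[
\alpha_i=1\quad(i\in\mathcal D),\qquad \alpha_i=\frac{Na_i}{(1-\lambda)n}\quad(i\notin\mathcal D).
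\]
If $\alpha_i>0$, the client has the pair. It averages $m/2$ stochastic gradients at $x$, subtracts the average of $m/2$ stochastic gradients at $x'$, calls the result $\hat g_i$, and stores $z_i=\alpha_i\hat g_i$. Otherwise it stores $z_i=0$.

\underline{MIX}: Each client starts from $z_i'=z_i$. Two clients that meet replace their vectors $z_i'$ by the average.

\underline{UPLOAD}: The first $n$ distinct visitors, forming a set $\mathcal U$, send $(z_i'-\lambda z_i)/(1-\lambda)$. The result of the probe is the average of these $n$ vectors.

A \emph{full probe} has phases of length at least $\Delta$ and uses no encounters. Every client downloads a single point $x$ in the first phase, averages $m$ stochastic gradients at $x$ in the third, and uploads the average in the fifth. The mean of the uploads estimates $\nabla f(x)$ with mean squared error at most $\sigma^2/(Nm)$.

\subsection{Updating the Global Model}
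\textbf{Probe Timing.} Fix a positive multiple $s$ of $8$, and let $J\ge0$ be the least integer with $2^Js\ge\Delta$. Probes of \emph{level} $j\in\{0,\dots,J\}$ have phase length $2^js$. Writing $j=2l+b$ with $b\in\{0,1\}$, the active slots of level $j$ are those with
\[
t\equiv(2b+1)2^l\pmod{2^{l+2}}.
\]
These residue classes are disjoint, so no client computes more than one gradient per slot. Each phase of level $j$ has $m_j=2^{\lceil j/2\rceil}s/4$ active slots. Levels $j<J$ use $n_j=\lfloor N2^js/\Delta\rfloor$, and level $J$ uses full probes.

After an initial full probe at $x^0$, the algorithm runs steps $k=0,\dots,K-1$ of $5s$ slots each. The server knows $x^k$ at the start of step $k$. For $r\ge1$, probe $(j,r)$ occupies steps $r2^j,\dots,(r+1)2^j-1$. Its result $p_{j,r}$ estimates
\[
\nabla f(x^{r2^j})-\nabla f(x^{(r-1)2^j})\quad\text{if }j<J,\qquad \nabla f(x^{r2^J})\quad\text{if }j=J.
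\]
The result of the initial probe is $p_{J,0}$.

\textbf{Update Mechanism.} At the end of step $k$, put $k_j=2^j\max\{\lfloor(k+1)/2^j\rfloor-1,0\}$. Then $k_0=k$ and $k_j-k_{j+1}\in\{0,2^j,2^{j+1}\}$. Every probe $(j,r)$ with $r2^j\le k_j$ has finished, so the server can compute
\begin{equation}\label{eq:update}
h^k=p_{J,k_J/2^J}+\sum_{j<J}\ \sum_{r:\,k_{j+1}<r2^j\le k_j}p_{j,r},\qquad x^{k+1}=x^k-\frac{h^k}{2L}.
\end{equation}
If all probes were exact, $h^k$ would telescope to $\nabla f(x^k)$. The output is $x^k$ for an index $k$ drawn uniformly from $\{0,\dots,K-1\}$ in advance.

\textbf{Remark}: Each encounter serves at most one probe, and each node stores $O(J+1)$ vectors. Our parameters give $J\le\frac12\log_2N$. If $s\ge\Delta$, then $J=0$ and FedProbe is mini-batch SGD.

\section{Convergence Analysis}
\subsection{Upper Bound for FedProbe}
We make two assumptions on the objective and two on the mobility.

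\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Phi$.
\end{assumption}

\begin{assumption}[Stochastic Gradients]\label{as:noise}
Every gradient computation uses a fresh independent sample. For all $i$ and $x$, $\E\nabla F_i(x,\zeta_i)=\nabla f_i(x)$ and $\E\|\nabla F_i(x,\zeta_i)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Uniform Encounters]\label{as:meet}
The matchings $M_t$ are i.i.d.\ and independent of the samples. Their law is invariant under permutations of the clients, and $\Var|M_t|\le\E|M_t|=\rho N/2$.
\end{assumption}

\begin{assumption}[Staggered Visits]\label{as:stagger}
For every $w\le\Delta$, any $w$ consecutive slots contain server visits by at least $\lfloor Nw/\Delta\rfloor$ distinct clients.
\end{assumption}

Assumption~\ref{as:meet} covers the model simulated in \cite{fedmobile}, where $\rho N$ random clients are paired at random. It is preserved, with a smaller $\rho$, if each encounter is ignored independently with a fixed probability. The Fixed-Interval pattern satisfies Assumption~\ref{as:stagger}. A pattern that guarantees only $\lfloor\kappa Nw/\Delta\rfloor$ visitors, with $0<\kappa<1$, satisfies it after $\Delta$ is replaced by $\lceil\Delta/\kappa\rceil$.

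Our bounds are stated in terms of $\mu=\min\{1,\rho^2\Delta^2/N\}$, $V=\rho\sigma^2/\epsilon$ and
\begin{equation}\label{eq:tau}
\tau(\mu)=1+\frac{\sigma^2}{N\epsilon}+\min\Big\{\Delta,\ \frac1\rho\ln\big(1+\mu^{1/4}+(\mu V)^{1/5}\big)\Big\}.
\end{equation}
For $\rho=0$, the minimum is defined to be $\Delta$.

We begin with the fluctuations of pairwise averaging. Averaging in slot $t$ applies the matrix $W_t=I-\frac12\sum_{\{i,j\}\in M_t}(e_i-e_j)(e_i-e_j)^\top$. Write $P=I-\one\one^\top/N$.

\begin{lemma}\label{lem:mix}
Under Assumption~\ref{as:meet}, let $W=W_m\cdots W_1$, $\lambda=(1-\gamma)^m$ and $v\in\R^N$. Then
\begin{equation}\label{eq:mean}
\E W=\lambda I+(1-\lambda)\one\one^\top/N,\qquad \E\|PWv\|^2=\lambda\|Pv\|^2.
\end{equation}
If $z\in\R^{N\times d}$ is independent of $W$ and each row satisfies $\E\|z_i\|^2\le H^2$, then
\begin{equation}\label{eq:fluct}
\E\|v^\top(W-\E W)z\|^2\le12\lambda(1-\lambda)\|v\|^2H^2.
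\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mix}.
\end{proof}

Applying this bound once to each direction of relaying gives the accuracy of a probe.

\begin{lemma}\label{lem:probe}
Let Assumptions~\ref{as:smooth}--\ref{as:meet} hold, and put $c=N\lambda/(n(1-\lambda))$. Conditionally on the history before a probe starts, its result $p$ satisfies
\[
\E\|p-\nabla f(x)+\nabla f(x')\|^2\le\frac{12(1+c)^2}{N}\Big(L^2\|x-x'\|^2+\frac{4\sigma^2}{m}\Big).
\]
\end{lemma}
\begin{proof}
Let $W$ and $W'$ be the independent averaging products of SPREAD and MIX. The sets $\mathcal D,\mathcal U$ are deterministic, and $a=W\one_{\mathcal D}$. By \eqref{eq:mean}, $\E a_i=(1-\lambda)n/N$ for $i\notin\mathcal D$, so $\E\alpha_i=1$ for all $i$. Since $\sum_ia_i=n$,
\[
\sum_i\Var a_i=\E\|Pa\|^2-\|\E Pa\|^2=\lambda(1-\lambda)\frac{n(N-n)}N.
\]
By symmetry, the $N-n$ clients outside $\mathcal D$ have equal variances, each at most $\lambda(1-\lambda)n/N$. Hence $\E\alpha_i^2\le1+c$ for all $i$.

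Put $g_i=\nabla f_i(x)-\nabla f_i(x')$ and $H=L\|x-x'\|$, so $\|g_i\|\le H$. For the analysis, define $\hat g_i$ also for clients with $\alpha_i=0$. The errors $\hat g_i-g_i$ are centered, have second moment at most $4\sigma^2/m$, and are independent of one another and of $W,W'$. Let $g^\circ$ have rows $g_i$ outside $\mathcal D$ and zero rows in $\mathcal D$. The error of the probe equals
\[
\frac{\one_{\mathcal D}^\top(W-\E W)^\top g^\circ}{(1-\lambda)n}
+\frac1N\sum_i\alpha_i(\hat g_i-g_i)
+\frac{\one_{\mathcal U}^\top(W'-\E W')z}{(1-\lambda)n}.
\]
Each term is centered given the randomness in the preceding terms, so their second moments add. The matrix $W^\top$ has the law of $W$, and $\E\|z_i\|^2\le(1+c)(H^2+4\sigma^2/m)$. Using \eqref{eq:fluct} for the first and third terms, the total is at most
\[
\frac{12cH^2}{N}+\frac{1+c}{N}\cdot\frac{4\sigma^2}{m}+\frac{12c(1+c)}N\Big(H^2+\frac{4\sigma^2}m\Big),
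\]
which implies the claim.
\end{proof}

Next we combine the levels. For a random sequence $(v^k)$, write $\|v\|_K^2=\frac1K\sum_{k=0}^{K-1}\E\|v^k\|^2$.

\begin{lemma}\label{lem:levels}
Let Assumptions~\ref{as:smooth}--\ref{as:stagger} hold. If $s\ge\Delta$, then $\|h-\nabla f(x)\|_K\le2\sigma/\sqrt{Ns}$. If $\Delta/N\le s<\Delta$ and $\rho>0$, then
\[
\|h-\nabla f(x)\|_K\le\frac{12(\Delta/s+c_*)}{\sqrt N}\|h\|_K+\frac{200(1+c_*)\sigma}{\sqrt{Ns}},
\qquad c_*=\frac{2\Delta}{s(e^{\rho s/8}-1)}.
\]
The first statement does not use Assumptions~\ref{as:meet} and~\ref{as:stagger}.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:levels}.
\end{proof}

The last ingredient is the standard descent inequality for inexact gradients.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{as:smooth}, let $x^{k+1}=x^k-h^k/(2L)$ with $\|h\|_K<\infty$. If $\|h-\nabla f(x)\|_K\le\frac12\|h\|_K+\delta$, then $\|\nabla f(x)\|_K^2\le4L\Phi/K+2\delta^2$.
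\end{lemma}
\begin{proof}
Smoothness gives
\[
4L\big(f(x^k)-f(x^{k+1})\big)\ge\|\nabla f(x^k)\|^2+\tfrac12\|h^k\|^2-\|h^k-\nabla f(x^k)\|^2.
\]
Take expectations, average over $k$, and use $(\frac12\|h\|_K+\delta)^2\le\frac12\|h\|_K^2+2\delta^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:stagger} hold, with $\rho\Delta\le\sqrt N$ and $0<\epsilon\le L\Phi$. Run FedProbe with $K=\lceil8L\Phi/\epsilon\rceil$ and $s=8\lceil B\tau(\mu)\rceil$, where $B=10^5$. Then
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x^k)\|^2\le\epsilon,
\]
and the number of slots used is $O(\Delta+\tau(\mu)L\Phi/\epsilon)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

FedMobile lets a client use one upload relay and one download relay between server visits. The following corollary has a comparable budget.

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:smooth}--\ref{as:stagger} hold with $\rho\ge1/\Delta$, and let $T/\Delta$ exceed a universal constant. With at most one client-client exchange per client per $\Delta$ slots on average, the server can output after $T$ slots a point with
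\begin{equation}\label{eq:rate}
\E\|\nabla f(\hat x)\|^2=O\Big(S+S^{1/3}A^{2/3}+\frac{A}{\min\{N^{1/4},\Delta\}}\Big).
\end{equation}
\end{corollary}
\begin{proof}
Keep each encounter with probability $1/(\rho\Delta)$. The meeting rate becomes $1/\Delta$, so $\mu=1/N$ and
\[
\tau(\mu)\le1+\frac{\sigma^2}{N\epsilon}+\frac{\Delta}{N^{1/4}}+\Big(\frac{\Delta^4\sigma^2}{N\epsilon}\Big)^{1/5}.
\]
Let $\epsilon$ be a large constant times the expression in \eqref{eq:rate}. If $\epsilon\le L\Phi$, Theorem~\ref{thm:upper} uses at most $T$ slots. Otherwise output $x^0$, for which $\|\nabla f(x^0)\|^2\le2L\Phi$.
\end{proof}

\textbf{Remark}: The bound \eqref{eq:rate} is always $O(S+A)$ and does not involve $G$. The statistical term $S$ cannot be improved \cite{arjevani}, so a gain is possible only when communication is the bottleneck, that is, when $A\ge S$. In that case the gain over $S+A$ is of order $\min\{(A/S)^{1/3},N^{1/4},\Delta\}$. It arises even though a typical client goes without any exchange for order $\Delta$ slots at a time.

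\subsection{Lower Bound for All Algorithms}
We use a chain of $K$ links that can only be discovered in order, with successive links owned by different groups of clients. The following process records how much of the chain each node can know. It does not depend on the algorithm.

\begin{definition}\label{def:progress}
Let $\mathcal G_a=\{i:(a-1)N/3<i\le aN/3\}$ for $a=1,2,3$. The clients of $\mathcal G_a$ \textbf{own} the links $k\in\{1,\dots,K\}$ with $k\equiv a\pmod3$. Let $\xi_i^t$ be independent Bernoulli$(p)$ coins. Every node starts with \textbf{progress} $0$. In the first stage of slot $t$, a client $i$ with progress $\ell$ moves to $\ell+1$ if it owns link $\ell+1$ and $\xi_i^t=1$. This is a \textbf{discovery}. In an exchange, all participants adopt their largest progress. The server and all its visitors in a slot count as one exchange.
\end{definition}

\begin{lemma}\label{lem:progress}
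Consider the Fixed-Interval pattern under Assumption~\ref{as:meet}. Let $C_0\ge1$ and $p=\min\{1,C_0\epsilon/\sigma^2\}$, with $p=1$ if $\sigma=0$. For $T\ge\Delta$, the progress $\ell_T$ of the server after slot $T$ satisfies $\E\ell_T\le C_1T/\tau(\mu)$, where $C_1$ depends only on $C_0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:progress}.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Consider the Fixed-Interval pattern and any encounter law satisfying Assumption~\ref{as:meet}. Suppose that $0<\epsilon\le c_0L\Phi$ and
\[
\Delta\le T\le c_0\,\tau(\mu)\,L\Phi/\epsilon.
\]
Then there is a dimension $d$ in which every algorithm, on some instance satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise}, has $\E\|\nabla f(\hat x)\|^2\ge2\epsilon$ after $T$ slots. This holds even if all nodes know all future meetings.
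\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{The General Case}
Theorem~\ref{thm:upper} does not cover $\rho\Delta>\sqrt N$ or patterns that are not staggered. For these cases we use gradient tracking with repeated gossip. The method is known \cite{next,detag,huangyuan}. We give a short analysis for random matchings because the exact form of the logarithm matters here.

\begin{proposition}\label{prop:gt}
Let Assumptions~\ref{as:smooth}--\ref{as:meet} hold and $0<\epsilon\le L\Phi$. For every server pattern with meeting interval at most $\Delta$, accuracy $\epsilon$ can be reached in $O(\Delta+\tau(1)L\Phi/\epsilon)$ slots.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:gt}.
\end{proof}

Fix an encounter law satisfying Assumption~\ref{as:meet}. Let $T^*$ be the least $T\ge\Delta$ such that, in every dimension and for every pattern satisfying Assumption~\ref{as:stagger}, some algorithm reaches accuracy $\epsilon$ in $T$ slots on all instances satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise}.

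\begin{theorem}\label{thm:minimax}
For all $N\ge4$, $\Delta\ge1$, $\rho\in[0,1]$, $\sigma\ge0$ and $0<\epsilon\le c_0L\Phi$,
\[
T^*=\Theta\Big(\Delta+\frac{L\Phi}{\epsilon}\,\tau(\mu)\Big),
\]
with universal constants.
\end{theorem}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper} if $\rho\Delta\le\sqrt N$. Otherwise $\mu=1$ and Proposition~\ref{prop:gt} applies. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\textbf{Remark}: For $\sigma=0$ there are three regimes, according to the expected number $\rho\Delta$ of encounters per server interval:
\[
\tau(\mu)\asymp1+\begin{cases}
\Delta,&\rho\Delta\le N^{-1/2},\\
\sqrt{\Delta/\rho}\;N^{-1/4},&N^{-1/2}\le\rho\Delta\le N^{1/2},\\
1/\rho,&\rho\Delta\ge N^{1/2}.
\end{cases}
\]
In the first regime, relaying gains at most a constant factor. In the third, the server is needed only at the start and at the end. In between, the optimal rate requires both kinds of meetings. In particular, relaying begins to help when a client meets a peer only once in $\sqrt N$ server intervals.

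\section{Conclusion}
We have determined the minimax training time of non-convex FL with staggered server visits and uniformly random encounters. Using the encounters as a sample of the clients reduces the effective delay by a power of $N$, where the FedMobile theorem gives a factor of at most two. The results have limits. FedProbe uses a common clock and the value of $\rho$, and its analysis relies on uniform, independent encounters. The constants are large and have not been optimized, and we make no empirical claims. The lower bound is a worst case over dimensions and staggered patterns. Finding the optimal rate for spatially correlated mobility remains open.

\appendices
\section{Proof of Lemma \ref{lem:mix}}\label{app:mix}
A given pair lies in $M_t$ with probability $\pi=\rho/(N-1)$. Since $\sum_{i<j}(e_i-e_j)(e_i-e_j)^\top=NP$ and $\pi N=2\gamma$, we have $\bar W:=\E W_t=I-\gamma P$. Each $W_t$ is an orthogonal projection that commutes with $P$. Hence $\E\|PW_tv\|^2=v^\top P\bar WPv=(1-\gamma)\|Pv\|^2$, and \eqref{eq:mean} follows by independence.

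Let $\Sigma$ be the covariance matrix of the indicators of the events $e\in M_t$, indexed by pairs $e$. We claim that $\Sigma\preceq2\pi I$. By symmetry, the all-ones vector is an eigenvector, with eigenvalue $\Var|M_t|/\binom N2\le\pi$. Let $\pi_2\le\pi$ be the probability that two given disjoint pairs both lie in $M_t$. Let $Q$ be the Gram matrix with entries $|e\cap e'|$. Then
\[
\Sigma=\pi I+\pi_2(\one\one^\top+I-Q)-\pi^2\one\one^\top.
\]
Since $Q\succeq0$, this is at most $(\pi+\pi_2)I$ on $\one^\perp$, which proves the claim.

Put $v^{(t)}=W_{t+1}\cdots W_mv$. Telescoping gives $v^\top(W-\E W)z=\sum_{t=1}^mX_t$, where
\begin{align*}
X_t&=(v^{(t)})^\top(W_t-\bar W)\bar W^{t-1}z\\
&=-\frac{(1-\gamma)^{t-1}}2\sum_{i<j}\big(1_{\{i,j\}\in M_t}-\pi\big)(v^{(t)}_i-v^{(t)}_j)(z_i-z_j).
\end{align*}
Given $z,W_{t+1},\dots,W_m$, the term $X_t$ is centered and the later terms are determined. The terms are therefore orthogonal. We apply the claim to each coordinate and use that $z$ is independent of $v^{(t)}$, with $\E\|z_i-z_j\|^2\le4H^2$. Since $\sum_{i<j}(v^{(t)}_i-v^{(t)}_j)^2=N\|Pv^{(t)}\|^2$,
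\[
\E\|X_t\|^2\le2\pi N(1-\gamma)^{2t-2}H^2\,\E\|Pv^{(t)}\|^2\le4\gamma(1-\gamma)^{m+t-2}H^2\|v\|^2.
\]
The sum over $t$ is $4(1-\gamma)^{m-1}(1-\lambda)H^2\|v\|^2$. Finally, $1-\gamma\ge1/3$ because $N\ge4$. \hfill$\square$

\section{Proof of Lemma \ref{lem:levels}}\label{app:levels}
By \eqref{eq:update}, $h^k-\nabla f(x^k)=\sum_{j=0}^JE_j^k$, where $E_j^k$ is the total error of the level-$j$ probes used in step $k$. Since $m_J\ge s/4$, we have $\|E_J\|_K\le2\sigma/\sqrt{Ns}$. This settles the case $s\ge\Delta$.

Now let $\Delta/N\le s<\Delta$ and $j<J$. Then $1\le n_j<N$ and $n_j\ge N2^js/(2\Delta)$, and Assumption~\ref{as:stagger} supplies $n_j$ visitors in each phase. Lemma~\ref{lem:probe} therefore applies, and all second moments are finite by induction on $k$. We have $\gamma m_j\ge2^{j/2}\rho s/8$, and $e^{ax}-1\ge a(e^x-1)$ for $a\ge1$ and $x\ge0$. So the constant $c$ of Lemma~\ref{lem:probe} at level $j$ satisfies
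\[
c^{(j)}=\frac{N}{n_j((1-\gamma)^{-m_j}-1)}\le2^{-3j/2}c_*.
\]

Each step uses at most two probes of level $j$. Probe $(j,r)$ is used only when $\lfloor(k+1)/2^j\rfloor\in\{r+1,r+2\}$, hence in at most $2^{j+1}$ steps. Only indices with $1\le r\le K/2^j$ occur. Summing over these indices, the Cauchy--Schwarz inequality gives
\[
\frac1K\sum_rL^2\,\E\|x^{r2^j}-x^{(r-1)2^j}\|^2\le\frac{2^j}4\|h\|_K^2.
\]
Consequently,
\begin{align*}
\|E_j\|_K^2&\le2^{j+2}\cdot\frac{12(1+c^{(j)})^2}{N}\Big(\frac{2^j}{4}\|h\|_K^2+\frac{4\sigma^2}{2^jm_j}\Big)\\
&\le\frac{12(1+c^{(j)})^2}{N}\Big(2^j\|h\|_K+\frac{8\sigma}{2^{j/4}\sqrt s}\Big)^2.
\end{align*}
We add the levels by the triangle inequality for $\|\cdot\|_K$, which requires no independence between probes. The result follows from
\[
\sum_{j<J}2^j(1+c^{(j)})\le\frac{2\Delta}s+3.42\,c_*,\qquad\sum_{j\ge0}2^{-j/4}<6.3,
\]
and the bound on $\|E_J\|_K$. \hfill$\square$

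\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
The initial probe takes at most $5\max\{s,2\Delta\}$ slots and the steps take $5sK$ slots, which gives the stated time. By Lemma~\ref{lem:descent}, it suffices to verify its hypothesis with $\delta^2\le\epsilon/4$. The choice of $s$ ensures
\begin{equation}\label{eq:batch}
\frac{\sigma^2}{Ns}\le\frac{\epsilon}{8B}.
\end{equation}
If $s\ge\Delta$, the first part of Lemma~\ref{lem:levels} completes the proof.

Suppose that $s<\Delta$. Then $\rho>0$, and the minimum in \eqref{eq:tau} is attained by its second entry. Put $u=\rho s$ and $y=\mu^{1/4}+(\mu V)^{1/5}$, so that $u\ge8B\ln(1+y)$. Since $\mu=\rho^2\Delta^2/N\le1$, we have $u\ge4B\mu^{1/4}\ge4B\sqrt\mu$, and so
\begin{equation}\label{eq:top}
\frac{\Delta}{s\sqrt N}=\frac{\sqrt\mu}{u}\le\frac1{4B}.
\end{equation}
In particular, $s\ge\Delta/N$ and $2^J<2\Delta/s\le\sqrt N$.

We use the elementary inequalities
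\begin{equation}\label{eq:elem}
xe^{x/2}\le e^x-1\le xe^x\qquad(x\ge0).
\end{equation}
Let $w=ue^{u/40}$. The right inequality and Bernoulli's inequality give $w\ge40((1+y)^{B/5}-1)\ge8By$. The left inequality gives
\[
\frac{c_*^2}{N}=\frac{4\mu}{u^2(e^{u/8}-1)^2}\le\frac{256\mu}{u^4e^{u/8}}.
\]
Since $y^4\ge\mu$, $y^5\ge\mu V$ and $\sigma^2/s=V\epsilon/u$, we obtain
\begin{equation}\label{eq:cstar}
\frac{c_*^2}N\le\frac{256\mu}{w^4}\le\frac{256}{(8B)^4},\qquad
\frac{c_*^2\sigma^2}{Ns}\le\frac{256\mu V\epsilon}{w^5}\le\frac{256\,\epsilon}{(8B)^5}.
\end{equation}
By \eqref{eq:top} and \eqref{eq:cstar}, the coefficient of $\|h\|_K$ in Lemma~\ref{lem:levels} is below $1/2$. By \eqref{eq:batch} and \eqref{eq:cstar}, the remaining term $\delta$ satisfies
\[
\delta^2\le2\cdot200^2\Big(\frac1{8B}+\frac{256}{(8B)^5}\Big)\epsilon\le\frac\epsilon4,
\]
as required. \hfill$\square$

\section{Proof of Lemma \ref{lem:progress}}\label{app:progress}
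Let $R$ be the minimum in \eqref{eq:tau}, and put $y=\mu^{1/4}+(\mu V)^{1/5}$ and $\kappa=1/(32e^2C_0)$. The largest progress in the network grows by at most one per slot, and only when some coin equals $1$. Hence $\ell_T\le T$ and $\E\ell_T\le NTp$. We will show that
\begin{equation}\label{eq:goal}
\E\ell_T\le\frac{908\,T}{\kappa R}.
\end{equation}
The three bounds together give $\tau(\mu)\E\ell_T\le(1+C_0+908/\kappa)T$.

If $\kappa R<1$, then \eqref{eq:goal} follows from $\ell_T\le T$. Otherwise, put $b=\lfloor\kappa R\rfloor$ and $T'=T+\Delta\le2T$. Then $1\le b\le\Delta/9$ and $b\ge\kappa R/2$. For counting purposes, extend the visits periodically, and the matchings and coins independently, to all integer slots.

\emph{Step 1: excursions.} Trace the final progress of the server backwards in time. At each exchange, pass to a participant whose progress was largest just before it. Read forwards, this is the trajectory of a token that ends at the server and whose holders discover links $1,\dots,\ell_T$ in order. A move between matched clients is a \emph{hop}. A move between two visitors of the server is regarded as passing through the server.

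Cut the trajectory at the server into \emph{excursions}. An excursion leaves with a visitor in some slot $t$ and returns with a visitor in a slot $t'>t$, and its length is $t'-t$. If the token starts at a client, let the first excursion begin at that client's visit in $(-\Delta,0]$. The lengths sum to at most $T'$.

Call a discovery \emph{interior} if it occurs after the first hop and before the last hop of its excursion. Successive links have different owners, so any two discoveries in an excursion are separated by a hop. Thus an excursion has at most two non-interior discoveries. If it has $g\ge1$ interior discoveries, it has at least $g+1$ hops. Call such an excursion \emph{fast} if its length is at most $gb$. Let $Z$ be the total number of interior discoveries in fast excursions.

\emph{Step 2: reduction to fast excursions.} Excursions that are not fast contain at most $T'/b$ interior discoveries in total. Excursions longer than $b$ contain at most $2T'/b$ non-interior discoveries. The discoveries not yet counted are the non-interior ones in excursions of length at most $b$. Call them \emph{direct}. A direct discovery is made by a client that visits the server within $b$ slots of the discovery.

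Divide the $T$ slots into at most $T'/b$ blocks of at most $b$ slots. The clients that visit the server within $b$ slots of a given block form a cyclic run of at most $\lceil3bN/\Delta\rceil\le\lceil N/3\rceil$ clients. A run that meets all three groups has at least $\lfloor N/3\rfloor+2$ members. So some group makes no direct discovery in the block, and three successive discoveries in the block cannot all be direct. A block with $k$ non-direct discoveries therefore has at most $3k+2$ discoveries. Summing over the blocks,
\begin{equation}\label{eq:reduce}
\ell_T\le3\Big(\frac{3T'}b+Z\Big)+\frac{2T'}b=\frac{11T'}b+3Z.
\end{equation}

\emph{Step 3: counting fast excursions.} If $\rho=0$, then $Z=0$ and we are done. Otherwise put $u=\rho b$, fix $g\ge1$, and let $w=gb$. A fast excursion with $g$ interior discoveries determines a \emph{route} with the following data and properties:
\begin{itemize}
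\item a server visit by a client $i_0$ in a slot $t\in(-\Delta,T]$;
\item slots $t<t_1<\dots<t_h\le t+w$ and clients $i_1,\dots,i_h$, where $h\ge g+1$ and $\{i_{l-1},i_l\}\in M_{t_l}$ for each $l$;
\item the client $i_h$ visits the server in $(t,t+w]$;
\item at least $g$ of the $w$ coins of the holders in slots $t+1,\dots,t+w$ equal $1$, where $i_h$ is regarded as the holder after the last hop.
\end{itemize}
Different excursions give different routes.

There are at most $2NT'/\Delta$ initial visits. Given one, there are at most $2Nw/\Delta$ choices of $i_h$. Indeed, if $Nw/\Delta\ge1/2$, then $\lceil Nw/\Delta\rceil\le2Nw/\Delta$. Otherwise successive visits are at least $\lfloor\Delta/N\rfloor>w$ slots apart, and there is no choice at all.

There are at most $w^h/h!$ choices of hop slots and $(N-1)^{h-1}$ choices of intermediate clients. The specified hops all occur with probability $(\rho/(N-1))^h$. Independently, the coin condition has probability at most $\min\{1,\binom{gb}{g}p^g\}\le\min\{1,epb\}^g$. Also,
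\[
\sum_{h\ge g+1}\frac{(gu)^h}{h!}\le\frac{(gu)^{g+1}}{(g+1)!}e^{gu}\le u\,(eue^u)^g.
\]
Put $\theta=eue^u\min\{1,epb\}$. Using $2N/(N-1)\le3$ and $Nb^2/\Delta^2\le u^2/\mu$, we get
\begin{equation}\label{eq:count}
\E Z\le\sum_{g\ge1}g\cdot\frac{2NT'}{\Delta}\cdot\frac{3gb}{\Delta}\cdot u\theta^g
\le\frac{6T'}{b}\cdot\frac{u^3}{\mu}\sum_{g\ge1}g^2\theta^g.
\end{equation}

\emph{Step 4: evaluating the sum.} We have $u\le\kappa\ln(1+y)$ and $\kappa\le1/2$, so \eqref{eq:elem} gives $ue^u\le\kappa y$. In particular $u\le y$, and therefore
\[
\min\{1,epb\}\le eC_0\min\{1,y/V\}\le eC_0\min\{1,32\mu/y^4\}.
\]
Here $y/V=\infty$ if $V=0$. The last inequality holds because either $y\le2\mu^{1/4}$ or $y\le2(\mu V)^{1/5}$. It follows that $\theta\le\min\{y/32,\mu/y^3\}$, so $\theta\le1/2$ and $u^3\theta\le\mu$. Then $\sum_gg^2\theta^g\le12\theta$, and \eqref{eq:count} yields $\E Z\le72T'/b$. By \eqref{eq:reduce}, $\E\ell_T\le227T'/b$, which implies \eqref{eq:goal}. \hfill$\square$

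\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\emph{Step 1: the instance.} Take $x^0=0$ and write $x=(x_1,\dots,x_K)\in(\R^q)^K$, with $K$ and $q$ chosen below. Let $\omega_1,\dots,\omega_K$ be independent and uniform on the standard basis of $\R^q$. Put $r_k=\|x_k-\omega_k\|$ and $r_0=0$. Fix a smooth non-increasing function $\Gamma:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Define
\[
H_k(x)=-\Gamma(4r_{k-1})e^{-r_k^2/2},\qquad
\chi_k(x)=\Gamma\Big(\sum_{l=k}^K\Gamma(2r_l)^2\Big),\qquad
Q(x)=\frac12\sum_{k=1}^K(\|x_k\|-1)_+^2.
\]
For $i\in\mathcal G_a$ and $\xi\sim$ Bernoulli$(p)$, let
\[
\tilde F_i(x,\xi)=Q(x)+\frac N{|\mathcal G_a|}\sum_{k\equiv a\ (\mathrm{mod}\ 3)}\Big(1+\Big(\frac\xi p-1\Big)\chi_k(x)\Big)H_k(x).
\]
Put $\tilde f_i=\E_\xi\tilde F_i$. The average of these functions is $\tilde f=Q+\sum_kH_k$, so $\tilde f(0)-\inf\tilde f\le K$.

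We claim that, for a universal $\beta\ge1$, each $\tilde f_i$ is $\beta$-smooth and $\nabla\tilde F_i$ has variance at most $\beta^2(1-p)/p$. First, $N/|\mathcal G_a|\le5$. The function $Q$ is half the squared distance to a convex set, so it is $1$-smooth. Each $H_k$ has value, gradient and Hessian bounded independently of $q$, and the links of one group involve disjoint blocks. This proves smoothness.

For the variance, note that $\chi_kH_k\le0$, so its gradient vanishes wherever its value does. It is nonzero only if $r_{k-1}<1/4$ and $r_l>1/4$ for all $l\ge k$, which holds for at most one $k$. Moreover, $\|\nabla\chi_k\|\le4\|\Gamma'\|_\infty^2$. Indeed, the inner sum $\Sigma_k$ in $\chi_k$ satisfies $\|\nabla\Sigma_k\|^2\le16\|\Gamma'\|_\infty^2\Sigma_k$, and $\Gamma'(\Sigma_k)=0$ unless $\Sigma_k\le1$. Since $\E(\xi/p-1)^2=(1-p)/p$, the claim follows.

\emph{Step 2: large gradients.} We show that
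\begin{equation}\label{eq:large}
r_K>1/8\quad\Longrightarrow\quad\|\nabla\tilde f(x)\|\ge1/32.
\end{equation}
Let $k$ be the first index with $r:=r_k>1/8$. Differentiate in block $k$ along the unit vector $(x_k-\omega_k)/r$. Since $\Gamma(4r_{k-1})=1$, the term $H_k$ contributes $re^{-r^2/2}$. The term $H_{k+1}$, if present, contributes a non-negative amount because $\Gamma$ is non-increasing. The term $Q$ contributes at least $(\|x_k\|-1)_+^2/r\ge(r-2)_+^2/r$. Now $re^{-r^2/2}\ge1/32$ on $[1/8,3]$, and $(r-2)^2/r\ge1/3$ for $r\ge3$. This proves \eqref{eq:large}.

\emph{Step 3: what a node can know.} Use the coin $\xi_i^t$ of Definition~\ref{def:progress} as the sample of client $i$ in slot $t$. Let $\tilde F_i^{\ell}$ be obtained from $\tilde F_i$ by replacing $\Gamma(2r_l)$ and $\Gamma(4r_l)$ with $0$ for all $l>\ell$. The two functions agree near any point at which $r_l>1/2$ for all $l>\ell$. In $\tilde F_i^\ell$, the terms with $k\ge\ell+2$ vanish, and those with $k\le\ell$ involve only $\omega_1,\dots,\omega_\ell$. The term with $k=\ell+1$ is a multiple of $\xi H_{\ell+1}$, and it is present only if $i$ owns link $\ell+1$.

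Consider the ideal execution in which each query of a client with progress $\ell$ is answered using $\tilde F_i^\ell$. Condition on all matchings, coins and random bits of the algorithm. This fixes all progress values and leaves the law of $\omega$ unchanged. By induction over the stages, everything that a node with progress $\ell$ has seen is a function of $\omega_1,\dots,\omega_\ell$. Its query or output is therefore independent of each $\omega_l$ with $l>\ell$.

The closed balls of radius $1/2$ around the basis vectors are disjoint, so such a point has $r_l\le1/2$ with probability at most $1/q$. There are at most $NT$ queries and one output. Take $q=4K(NT+1)$. Then, with probability at least $3/4$, each of these points has $r_l>1/2$ for every $l$ above the progress of its node. On this event, the real and ideal executions coincide, again by induction over the stages.

\emph{Step 4: scaling.} Put
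\[
\nu=\frac{64\beta\sqrt\epsilon}{L},\qquad F_i(x,\xi)=\frac{L\nu^2}{\beta}\tilde F_i(x/\nu,\xi),\qquad K=\Big\lfloor\frac{L\Phi}{4096\beta\epsilon}\Big\rfloor,
\]
and take $p$ as in Lemma~\ref{lem:progress} with $C_0=4096\beta^2$. Each $f_i$ is $L$-smooth, and the initial gap is at most $L\nu^2K/\beta\le\Phi$. Gradients are multiplied by $64\sqrt\epsilon$, so the variance is at most $C_0\epsilon(1-p)/p\le\sigma^2$. Thus Assumptions~\ref{as:smooth} and~\ref{as:noise} hold for every $\omega$.

For a small enough $c_0\le1$, we have $K\ge L\Phi/(8192\beta\epsilon)$, and Lemma~\ref{lem:progress} gives $\E\ell_T\le C_1c_0L\Phi/\epsilon\le K/4$. By Markov's inequality, $\ell_T<K$ with probability at least $3/4$. Together with Step 3, this shows that $\hat x/\nu$ has $r_K>1/2$ with probability at least $1/2$. In that case \eqref{eq:large} gives $\|\nabla f(\hat x)\|^2\ge4\epsilon$. Hence $\E\|\nabla f(\hat x)\|^2\ge2\epsilon$ on average over $\omega$, and so for some fixed $\omega$. \hfill$\square$

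\section{Proof of Proposition \ref{prop:gt}}\label{app:gt}
Take $K$ and $B$ as in Theorem~\ref{thm:upper}, and put $s=8\lceil B\tau(1)\rceil$. Then \eqref{eq:batch} holds. If $s\ge\Delta$, run FedProbe with $J=0$ and apply Lemmas~\ref{lem:levels} and~\ref{lem:descent}. Otherwise $u=\rho s\ge8B\ln(2+V^{1/5})$. The number $q=(1-\gamma)^{s/2}$ then satisfies $q^2\le e^{-u/2}\le(2+V^{1/5})^{-4B}$, so
\begin{equation}\label{eq:q}
q\le\frac13,\qquad\frac{q^2\sigma^2}{s}=\frac{q^2V\epsilon}{u}\le\frac{\epsilon}{4B}.
\end{equation}

Client $i$ holds row $i$ of two matrices $X^k,Y^k\in\R^{N\times d}$. Row $i$ of $G^k$ is the average of $s$ stochastic gradients of $f_i$ at row $i$ of $X^k$. All rows of $X^0$ equal $x^0$. All rows of $Y^0$ equal the mean row of $G^0$, which the server collects and distributes within $s+2\Delta$ slots. With $\eta=1/(2L)$, iterate
\[
X^{k+1}=W^{(k)}(X^k-\eta Y^k),\qquad Y^{k+1}=\widetilde W^{(k)}(Y^k+G^{k+1}-G^k).
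\]
Each mixing matrix is produced by $s$ fresh slots of pairwise averaging, so a step takes $3s$ slots. Let $x^k$ and $h^k$ be the mean rows of $X^k$ and $Y^k$. Averaging preserves means, so $h^k$ is also the mean row of $G^k$, and $x^{k+1}=x^k-\eta h^k$. During initialization the server announces a uniform index $k<K$. The clients keep their rows of that $X^k$ and upload them in $\Delta$ final slots, and the server outputs $x^k$. The total time is $O(\Delta+sK)$.

For matrices, use the Frobenius norm divided by $\sqrt N$. Put $a=\|PX\|_K$ and $b=\|PY\|_K$, which are finite by induction on $k$. We have $PX^0=PY^0=0$ and $X^{k+1}-X^k=PX^{k+1}-PX^k-\eta\one(h^k)^\top$. By \eqref{eq:mean}, smoothness and the triangle inequality,
\[
a\le q(a+\eta b),\qquad b\le q\Big(b+L(2a+\eta\|h\|_K)+\frac{2\sigma}{\sqrt s}\Big).
\]
Since $q\le1/3$, these give $4La\le b\le La+\frac14\|h\|_K+3q\sigma/\sqrt s$. Therefore
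\[
\|h-\nabla f(x)\|_K\le La+\frac{\sigma}{\sqrt{Ns}}\le\frac1{12}\|h\|_K+\frac{q\sigma}{\sqrt s}+\frac{\sigma}{\sqrt{Ns}}.
\]
By \eqref{eq:batch} and \eqref{eq:q}, Lemma~\ref{lem:descent} applies with $\delta^2\le\epsilon/4$, and the output has accuracy $\epsilon$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{fedmobile} J. Bian and J. Xu, ``Accelerating asynchronous federated learning convergence via opportunistic mobile relaying,'' arXiv:2206.04742.
\bibitem{async} D. Avdiukhin and S. Kasiviswanathan, ``Federated learning under arbitrary communication patterns,'' in \emph{ICML}, 2021.
\bibitem{mifa} X. Gu, K. Huang, J. Zhang, and L. Huang, ``Fast federated learning in the presence of arbitrary device unavailability,'' in \emph{NeurIPS}, 2021.
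\bibitem{dude} X. Wang, Y. Sun, H.-T. Wai, and J. Zhang, ``Dual-delayed asynchronous SGD for arbitrarily heterogeneous data,'' arXiv:2405.16966.
\bibitem{crawshaw} M. Crawshaw and M. Liu, ``Federated learning under periodic client participation and heterogeneous data: A new communication-efficient algorithm and analysis,'' arXiv:2410.23131.
\bibitem{fedsum} R. You and S. Pu, ``FedSUM family: Efficient federated learning methods under arbitrary client participation,'' arXiv:2512.18275.
\bibitem{tyurin} A. Tyurin and P. Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' in \emph{NeurIPS}, 2023.
\bibitem{ringleader} A. Maranjyan and P. Richt\'arik, ``Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity,'' arXiv:2509.22860.
\bibitem{next} P. Di Lorenzo and G. Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2016.
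\bibitem{detag} Y. Lu and C. De Sa, ``Optimal complexity in decentralized training,'' in \emph{ICML}, 2021.
\bibitem{huangyuan} X. Huang and K. Yuan, ``Optimal complexity in non-convex decentralized learning over time-varying networks,'' arXiv preprint, 2022.
\bibitem{pisco} H. Wang and Y. Chi, ``Communication-efficient federated optimization over semi-decentralized networks,'' arXiv:2311.18787.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}, ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' in \emph{ICML}, 2017.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{NeurIPS}, 2018.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, and E. Ullah, ``Faster rates of convergence to stationary points in differentially private optimization,'' in \emph{ICML}, 2023.
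\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023.
\bibitem{arjshamir} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{gt} M. Grossglauser and D. N. C. Tse, ``Mobility increases the capacity of ad hoc wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, 2002.
\bibitem{mdfl} ``Mobility-assisted decentralized federated learning: Convergence analysis and a data-driven approach,'' arXiv:2512.24694.
\bibitem{boyd} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, 2006.
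\bibitem{ht} D. G. Horvitz and D. J. Thompson, ``A generalization of sampling without replacement from a finite universe,'' \emph{J. Amer. Statist. Assoc.}, 1952.
\end{thebibliography}
\end{document}
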